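# Łojasiewicz inequalities for two classes of nonconvex obstacle problems and convergence of a stabilized SQP method

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We prove Łojasiewicz-type inequalities for nonconvex obstacle problems without any second-order condition. The obstacle is analytic and negative on the boundary, and the usual positivity condition is imposed on the contact set. For analytic local nonlinearities in any dimension, Simon's inequality holds at Karush-Kuhn-Tucker (KKT) points whose free boundary is smooth. For planar problems whose analytic nonlinearity acts through an analytic kernel, a Kurdyka-Łojasiewicz inequality holds even if the free boundary is singular, provided that no component of the contact set is a closed curve. An example shows that the power form can fail in this case. We then consider a stabilized sequential quadratic programming (SQP) method with exactly solved subproblems. Each bounded run converges strongly, as a whole sequence, if it has an accumulation point of one of these two types.

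**KEYWORDS**

Free boundary; Łojasiewicz-Simon inequality; o-minimal structure; obstacle problem; stabilized SQP method

**AMS CLASSIFICATION**

35R35; 49J40; 49M37; 90C48

## 1. Introduction

This paper is concerned with the obstacle problem

$$
\begin{aligned}
&\underset{u\in H_0^1(\Omega)}{\text{Minimize}} && f(u):=\frac12\int_\Omega|\nabla u|^2\,dx+G(u)\\
&\text{subject to} && u\ge\psi\ \text{ in }\Omega,
\end{aligned}\tag{1}
$$

where $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain, $\psi$ is analytic and negative on $\partial\Omega$, and the lower-order term $G$ may be nonconvex. A standard instance is the obstacle Bratu problem, in which $G(u)=-\alpha\int_\Omega e^{-u}dx$.

Yamakawa [21] proposed a stabilized SQP method in function spaces and tested it on a problem of Bratu type. Its convergence theorems describe strong limits of the iterates. Remark 5 of [21] observes that the existence of such a limit is hard to check and asks for sufficient conditions. The local results in [19, 22] give convergence near a point satisfying a second-order sufficient condition, but they do not apply to degenerate critical points.

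Without constraints, degenerate critical points are handled by the gradient inequality of Łojasiewicz [12], which Simon [18] extended to analytic elliptic energies. There are versions for equality constraints [14], and there is an abstract convergence theory for nonsmooth energies satisfying such an inequality [4]. The work closest to ours is that of Colombo, Spolaor, and Velichkov [6]. They proved constrained Łojasiewicz inequalities for convex obstacle energies on a ball and for particular quadratic energies on the sphere. We know of no such result for a general class of nonconvex obstacle problems. The difficulty is that (1) has infinitely many inequality constraints. The free boundary moves under perturbations, and its topology can change at singular points.

Let $u_*$ be a KKT point such that $G'(u_*)-\Delta\psi>0$ on the contact set. Our results are as follows.

- (i) If $G$ is a local analytic nonlinearity and the free boundary of $u_*$ is smooth, then Simon's inequality holds at $u_*$ in every dimension (Theorem 1).
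- (ii) Let $n=2$, and let $G$ be an analytic function of an integral transform with analytic kernel. Then a Kurdyka-Łojasiewicz inequality holds at $u_*$, provided that no component of the contact set is a closed curve (Theorem 2). Cusps, tangencies, and isolated contact points of any order are allowed. The power form in (i) can fail here (Example 3).
- (iii) A bounded run of a variant of the method in [21] converges strongly if one of its accumulation points is covered by (i) or (ii) (Theorem 3). For a class of planar problems, all hypotheses can be checked from the data (Corollary 1).

We do not treat singular free boundaries for local nonlinearities or for $n\ge3$.

Several ideas come from earlier work. Smooth free boundaries are known to be stable under perturbation [16, 17]. For (i) we need analytic dependence, which we obtain by localizing the partial Legendre transform of Kinderlehrer and Nirenberg [10]. For a single planar solution, Sakai [15] and Gustafsson and Putinar [8] described the free boundary by complex analysis. For (ii) we show that the free boundaries of all nearby solutions in a parametric problem lie in one finite dimensional analytic family of curves. The proof uses Sakai's Schwarz function, the recovery of a complex curve from its boundary by power sums [9], and the compactness principle of Douady [7].

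Section 2 gives the setting and a finite dimensional reduction. Section 3 states the method. Section 4 proves the inequalities, and Section 5 proves convergence. Examples and concluding remarks follow in Sections 6 and 7.

We write $W:=H_0^1(\Omega)$ and $\|u\|:=\|\nabla u\|_{L^2}$. The inner product and norm of $L^2(\Omega)$ are $(\cdot,\cdot)$ and $\|\cdot\|_2$, and $\langle\cdot,\cdot\rangle$ is the pairing of $W^*$ and $W$. The inverse of $-\Delta\colon W\to W^*$ is $\mathcal G$. The positive part is $[\cdot]_+$, and $1_E$ is the characteristic function of $E$. "Analytic" means real analytic. The notation $a\lesssim b$ means $a\le Cb$ with $C$ independent of the iteration or point under consideration.

## 2. Preliminaries

### 2.1. Problem setting

The following assumption is in force throughout.

**Assumption 1.**

- (A1) $\psi$ is analytic near $\bar\Omega$, and $\psi<0$ on $\partial\Omega$;
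- (A2) $G\colon L^2(\Omega)\to\mathbb R$ is differentiable, and its gradient $G'$ is Lipschitz continuous with constant $L>0$.

Let $K:=\{u\in W;\ u\ge\psi\}$, with normal cone $\mathcal N_K(u)\subset W^*$. Suppose that $u\in K$, $q\in L^2(\Omega)$, and $\mu:=-\Delta u+q\in-\mathcal N_K(u)$. The Lewy-Stampacchia inequality [13] states that $0\le\mu\le[q-\Delta\psi]_+$. Hence $u\in H^2_{\rm loc}(\Omega)$ and

$$
\mu=(q-\Delta\psi)\,1_{\{u=\psi\}}\ge0. \tag{2}
$$

### 2.2. Optimality conditions

For $u\in K$, define the residual $r(u):=\operatorname{dist}_{W^*}(-f'(u),\mathcal N_K(u))$. We call $u_*\in K$ a KKT point if $r(u_*)=0$. Its contact set is $\Lambda_*:=\{u_*=\psi\}$, and we put $g_*:=G'(u_*)-\Delta\psi$.

**Definition 1.** *Let $u_*$ be a KKT point with $g_*>0$ on $\Lambda_*$.*

*It is of **type I** if the following conditions hold:*

- *$G(u)=\int_\Omega j(x,u)\,dx$, where $j\in C^2(\bar\Omega\times\mathbb R)$ satisfies $|j_{ss}|\le L$ and is analytic near $\{(x,s);\ x\in\bar\Omega,\ s\ge\psi(x)\}$;*
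- *$\Lambda_*$ is the closure of a possibly empty open set with $C^\infty$ boundary.*

*It is of **type II** if $n=2$ and the following conditions hold:*

- *$G(u)=\Psi(Tu)$ with $Tu:=\int_\Omega k(x)u(x)\,dx$, where $k$ is an analytic map from a neighborhood of $\bar\Omega$ to a real Hilbert space $\mathcal H$, and $\Psi$ is analytic near $Tu_*$;*
- *no connected component of $\Lambda_*$ is a simple closed curve.*

For both forms of $G$, (2) gives $|\Delta u_*|\lesssim1+|u_*|$. By elliptic regularity, $u_*$ is Hölder continuous on $\bar\Omega$ and of class $C^1$ in $\Omega$. In particular, $\Lambda_*$ is a compact subset of $\Omega$.

"Definable" will mean definable in the o-minimal structure $\mathbb R_{\rm an,exp}$. This class contains the logarithm and the globally subanalytic sets, which include all compact semianalytic sets. It is closed under first-order formulas. We use three published results.

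- **(D1)** [20] Let $\mathcal Z\subset\mathcal M\subset\mathbb R^p\times\mathbb R^2$ be globally subanalytic. Then $\mathcal M$ has a finite partition into globally subanalytic cells with connected fibers over $\mathbb R^p$, each contained in $\mathcal Z$ or disjoint from it.
- **(D2)** [5] Call a function constructible if it belongs to the algebra generated by globally subanalytic functions and logarithms of positive ones. If $h(a,x)$ is constructible and integrable in $x$ for every $a$, then $\int h(a,x)\,dx$ is constructible, and hence definable.
- **(D3)** [1, 11, 12] Call $\theta\colon[0,\infty)\to[0,\infty)$ desingularizing if it is continuous and concave, $\theta(0)=0$, and $\theta'$ is continuous and positive on $(0,\infty)$. If $\varphi$ is definable and $C^1$ near $t_*\in\mathbb R^M$, then some desingularizing $\theta$ satisfies
$$
\theta'(|\varphi(t)-\varphi(t_*)|)\,|\nabla\varphi(t)|\ge1 \tag{3}
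$$
for all $t$ near $t_*$ with $\varphi(t)\ne\varphi(t_*)$. If $\varphi$ is analytic, one can take $\theta(s)=cs^\vartheta$ with $\vartheta\in(0,\frac12]$.

### 2.3. A finite dimensional reduction

Polynomials are dense in $L^2(\Omega)$, and $W$ embeds compactly in $L^2(\Omega)$. We can therefore choose $L^2$-orthonormal polynomials $e_1,\dots,e_M$ such that the projection $\Pi$ onto their span satisfies $L\|u-\Pi u\|_2^2\le\frac12\|u\|^2$ on $W$. Identify this span with $\mathbb R^M$, and define

$$
J_t(u):=f(u)+\frac L2|\Pi u-t|^2,\qquad \varphi(t):=\min_{u\in K}J_t(u).
$$

Since $G+\frac L2\|\cdot\|_2^2$ is convex, $J_t$ is strongly convex on $W$ with modulus $\frac12$. Its minimizer $U(t)$ over $K$ is Lipschitz continuous in $t$, and

$$
\nabla\varphi(t)=L(t-\Pi U(t)). \tag{4}
$$

By (2), the multiplier $\mu(t):=J_t'(U(t))$ is bounded in $L^2(\Omega)$ for bounded $t$. The KKT points are exactly the points $u_*=U(t_*)$ with $\nabla\varphi(t_*)=0$. For these, $t_*=\Pi u_*$ and $\varphi(t_*)=f(u_*)$.

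**Lemma 1.** *Suppose that (3) holds. Let $C>0$, and put $\tilde\theta(s):=2C\theta(s/2)+2\sqrt{2Cs}$. If $t$ is near $t_*$, and if $V\neq\varphi(t_*)$ and $d\ge0$ satisfy*

$$
|V-\varphi(t)|\le Cd^2,\qquad |\nabla\varphi(t)|\le Cd,
$$

*then $\tilde\theta'(|V-\varphi(t_*)|)\,d\ge1$.*

*Proof.* Let $s:=|V-\varphi(t_*)|$. If $Cd^2\ge s/2$, then $d\sqrt{2C/s}\ge1$. Otherwise $|\varphi(t)-\varphi(t_*)|\ge s/2$, and (3) gives $C\theta'(s/2)\,d\ge1$. □

## 3. A stabilized SQP method

### 3.1. Formal statement

Fix $\lambda_{\max}>0$ and $\nu\ge1$. At iteration $k$ we have a point $u_k\in W$, a parameter $\sigma_k>0$, and a multiplier estimate $\lambda_k\in L^2(\Omega)$ with $0\le\lambda_k\le\lambda_{\max}$. Let $H_k\colon W\to W^*$ be symmetric with

$$
\nu^{-1}\|p\|^2\le\langle H_kp,p\rangle\le\nu\|p\|^2 .
$$

For problem (1), the stabilized subproblem of [21] reads

$$
\begin{aligned}
&\underset{(p,\lambda)\in W\times L^2(\Omega)}{\text{Minimize}} && \langle f'(u_k),p\rangle+\tfrac12\langle H_kp,p\rangle+\tfrac{\sigma_k}2\|\lambda\|_2^2\\
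&\text{subject to} && u_k+p-\psi+\sigma_k(\lambda-\lambda_k)\ge0.
\end{aligned}\tag{5}
$$

The merit functional is

$$
F_k:=f+P_k,\qquad P_k(u):=\frac1{2\sigma_k}\big\|[\sigma_k\lambda_k+\psi-u]_+\big\|_2^2 .
$$

**Algorithm 1.** Select $\beta,\varepsilon\in(0,1)$ and $(u_0,\lambda_0,\sigma_0)$. For $k=0,1,\dots$, perform these steps.

1. Choose $H_k$, and compute the solution $(p_k,\hat\lambda_k)$ of (5).
2. Set $u_{k+1}:=u_k+\alpha_kp_k$, where $\alpha_k$ is the largest element of $\{1,\beta,\beta^2,\dots\}$ such that
$$F_k(u_k+\alpha_kp_k)\le F_k(u_k)-\varepsilon\alpha_k\langle H_kp_k,p_k\rangle.$$
3. If $\|p_k\|^2>\sigma_k$, keep $\lambda_k$ and $\sigma_k$. Otherwise choose any $\sigma_{k+1}\in(0,\sigma_k/2]$ and any $\lambda_{k+1}$ with $0\le\lambda_{k+1}\le\lambda_{\max}$, for example $\min\{\hat\lambda_k,\lambda_{\max}\}$.

This is a variant of Algorithm 2 in [21]. The subproblem, merit functional, and safeguard are the same. Here the subproblems are solved exactly, and the tests in Steps 2 and 3 are different.

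### 3.2. Well-definedness of Algorithm 1

Problem (5) is feasible and strongly convex. With $\hat u_k:=u_k+p_k$, its solution satisfies

$$
\hat\lambda_k=\Big[\lambda_k-\frac{\hat u_k-\psi}{\sigma_k}\Big]_+=-P_k'(\hat u_k)=f'(u_k)+H_kp_k. \tag{6}
$$

**Proposition 1.** *Step 2 terminates. Moreover, for some $c>0$ independent of $k$,*

$$
F_k(u_{k+1})\le F_k(u_k)-c\|p_k\|^2,\qquad F_k(u_{k+1})\le F_k(\hat u_k)+\nu\|p_k\|^2. \tag{7}
$$

*Proof.* For $\alpha\in[0,1]$, convexity gives $P_k(u_k+\alpha p_k)\le P_k(u_k)+\alpha\langle P_k'(\hat u_k),p_k\rangle$. Since $f'$ is Lipschitz continuous, (6) yields

$$
F_k(u_k+\alpha p_k)\le F_k(u_k)-\alpha\langle H_kp_k,p_k\rangle+C\alpha^2\|p_k\|^2.
$$

Thus $\inf_k\alpha_k>0$, which proves the first inequality. The second is trivial if $\alpha_k=1$. If the unit step is rejected, then $F_k(u_k)\le F_k(\hat u_k)+\nu\|p_k\|^2$, and it follows from the first. □

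## 4. Łojasiewicz inequalities

In this section, $u_*$ is a KKT point, $t_*:=\Pi u_*$, and $v_*:=u_*-\psi$. All parameters $t$ are taken sufficiently close to $t_*$.

### 4.1. Smooth free boundaries

**Proposition 2.** *If $u_*$ is of type I, then $\varphi$ is analytic near $t_*$.*

*Proof.* Put $\Omega_*:=\Omega\setminus\Lambda_*$, $\Gamma:=\partial\Lambda_*$, and $g(x,s):=j_s(x,\psi(x)+s)-\Delta\psi(x)$. Then $\Delta v_*=g(x,v_*)$ in $\Omega_*$, and $v_*$ and $\nabla v_*$ vanish on $\Gamma$. Elliptic regularity shows that $v_*$ is smooth up to $\Gamma$.

Let $N$ be the gradient of the signed distance to $\Gamma$, pointing into $\Omega_*$, and let $m:=\partial_Nv_*$. On $\Gamma$ we have $m=0$ and $\partial_Nm=g_*>0$. Choose a collar of $\Gamma$ in $\bar\Omega_*$ on which $\partial_Nm>0$. Take a smooth cutoff $0\le\chi\le1$ supported in this collar, with $\chi=1$ near $\Gamma$.

Fix a small $\gamma>0$, and let

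$$
\mathcal X:=\{w\in H_0^1(\Omega_*);\ \Delta w\in C^\gamma(\bar\Omega_*)\},
$$

normed by $\|\Delta w\|_{C^\gamma}$. This space embeds compactly in $C^\gamma(\bar\Omega_*)$. By the Schauder estimates, it also embeds in $C^{2,\gamma}$ on the collar.

For small $w\in\mathcal X$, let $\eta$ be the small solution, on the collar, of

$$
(1-\chi+\chi\,\partial_Nm)\,\eta+\tfrac12(\partial_N\chi)\,\eta^2+\partial_Nw=0. \tag{8}
$$

With $\rho:=\chi\eta$, define

$$
\begin{aligned}
\Phi&:=\mathrm{id}+\rho N,\\
V&:=v_*+w+\rho m-\tfrac12\chi(1-\chi)\eta^2,\\
Q&:=(I+\rho DN)^{-1}\big(\nabla v_*+\nabla w+\rho\nabla m+\tfrac12\eta^2\nabla\chi\big).
\end{aligned}
$$

The matrix $DN$ is symmetric and annihilates $N$. Hence (8) gives

$$
N\cdot Q=m-(1-\chi)\eta. \tag{9}
$$

Combining this with the identity $\nabla(\frac12\chi(1-\chi)\eta^2)=(1-\chi)\eta\nabla\rho-\frac12\eta^2\nabla\chi$, we find

$$
\nabla V=(I+\rho DN)Q+(N\cdot Q)\nabla\rho=D\Phi^\top Q.
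$$

The map $\Phi$ is $C^1$-close to the identity. Therefore $v:=V\circ\Phi^{-1}$ is defined on $\Phi(\bar\Omega_*)$ and satisfies

$$
\nabla v\circ\Phi=Q,\qquad \Delta v\circ\Phi=\operatorname{tr}(DQ\,D\Phi^{-1}).
$$

The last expression contains only two derivatives of $w$.

On $\Gamma$ we have $V=0$ and $N\cdot Q=0$. Thus $v$ and $\nabla v$ vanish on $\Phi(\Gamma)$. The map $\Phi$ preserves normal lines, so (9) shows that $v>0$ in $\Phi(\Omega_*)$ near $\Phi(\Gamma)$. Elsewhere $v>0$ because $V$ is uniformly close to $v_*$. Extend $v$ by zero and put $u_w:=\psi+v\in K$. Then

$$
(u_w,e_i)=(\psi,e_i)+\int_{\Omega_*}V\,(e_i\circ\Phi)\det D\Phi\,dx
$$

is analytic in $w$. Since $C^\gamma(\bar\Omega_*)$ is a Banach algebra, the map

$$
\mathcal F(w,t):=\operatorname{tr}(DQ\,D\Phi^{-1})-g(\Phi,V)-L(\Pi u_w-t)\circ\Phi
$$

is analytic near $(0,t_*)$ with values in $C^\gamma(\bar\Omega_*)$. It vanishes at $(0,t_*)$.

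To first order in $w$, we have $V=v_*+w+\rho\,\partial_Nv_*$ and $Q=\nabla v_*+\nabla w+\rho D^2v_*N$. The first two terms of $\mathcal F$ therefore have the variations $\Delta w+\rho\,\partial_N\Delta v_*$ and $-g_s(x,v_*)w-\rho\,\partial_N[g(x,v_*)]$, and the terms containing $\rho$ cancel. The variation of $(u_w,e_i)$ is

$$
\int_{\Omega_*}\big(we_i+\operatorname{div}(v_*e_i\rho N)\big)\,dx=(w,e_i),
$$

where $w$ is extended by zero. Consequently,

$$
\mathcal F_w(0,t_*)w=\Delta w-j_{ss}(x,u_*)w-L\Pi w.
$$

This operator is a compact perturbation of an isomorphism. It is injective, because pairing it with $-w$ gives at least $\frac12\|w\|^2$. The implicit function theorem provides an analytic solution $w(t)$ of $\mathcal F(w,t)=0$.

For $u=u_{w(t)}$, the functional $J_t'(u)$ equals $[g(\cdot,0)+L(\Pi u-t)]1_{\{u=\psi\}}$. It is nonnegative because $g_*>0$ on $\Lambda_*$. By strong convexity, $u=U(t)$. Thus $\Pi U(t)$ is analytic, and (4) completes the proof. □

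### 4.2. Singular free boundaries in the plane

Let $u_*$ be of type II. If $\Lambda_*$ is empty, all the planar sets below are taken to be empty.

After replacing $\mathcal H$ by $\mathcal H\times\mathbb R^M$ and $k$ by $(k,e_1,\dots,e_M)$, we can write

$$
J_t(u)=\tfrac12\|u\|^2+\Psi(Tu,t),
$$

with $\Psi$ analytic near $(Tu_*,t_*)$. The function $\kappa:=\mathcal Gk\colon\Omega\to\mathcal H$ is analytic by interior regularity. The kernel of $\mathcal G$ is $-\frac1{2\pi}\log|x-x'|+h(x,x')$, where $h$ is analytic on $\Omega\times\Omega$ and harmonic in each variable.

For $(b,t)$ near $(Tu_*,t_*)$, define

$$
q:=(\nabla_b\Psi(b,t),k)_{\mathcal H},\qquad w:=\psi+\mathcal Gq,\qquad g:=-\Delta w=q-\Delta\psi.
$$

These functions are jointly analytic in $(x,b,t)$. Put $b_t:=TU(t)$, $v_t:=U(t)-\psi$, and $\Lambda_t:=\{v_t=0\}$. For $b=b_t$, (2) gives

$$
\mu(t)=g\,1_{\Lambda_t},\qquad v_t=\mathcal G\mu(t)-w. \tag{10}
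$$

The Laplacians $\Delta U(t)$ are uniformly bounded. Hence $v_t\to v_*$ uniformly on $\bar\Omega$ and in $C^1_{\rm loc}(\Omega)$ as $t\to t_*$. In particular, $\Lambda_t$ lies in any prescribed neighborhood of $\Lambda_*$.

**The Schwarz function.** Identify $\mathbb R^2$ with $\mathbb C$. We write an analytic function as $\phi(z,\bar z)$, where $\phi(z,\zeta)$ is its holomorphic extension. The function

$$
C_t:=\partial_z\mathcal G\mu(t)
$$

belongs to $W^{1,p}_{\rm loc}$ for every finite $p$ and satisfies $\partial_{\bar z}C_t=-\mu(t)/4$.

On $\Lambda_*$ we have $w_{z\zeta}=-g/4\neq0$ and $\partial_zv_*=0$. Therefore, on a small fixed neighborhood $\mathcal V\Subset\Omega$ of $\Lambda_*$, the equation

$$
w_z(z,S_t(z))=C_t(z) \tag{11}
$$

has a unique solution $S_t(z)$ close to $\bar z$. We take $\mathcal V$ so small that $g>0$ on $\bar{\mathcal V}$. We also require the holomorphic extensions of $w$, $\kappa$, and $h(x,\cdot)$, for $x$ near $\bar{\mathcal V}$, to be defined near the segments from $(z,\bar z)$ to $(z,S_t(z))$. Since $\nabla v_t=0$ on $\Lambda_t$, (10) and (11) yield

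$$
S_t(z)=\bar z\iff\nabla v_t(z)=0,\qquad \partial_{\bar z}S_t=1_{\Lambda_t}. \tag{12}
$$

Write $S_*:=S_{t_*}$ and $A:=\overline{S_*}$. The map $A$ is continuous, equal to the identity on $\Lambda_*$, and antiholomorphic elsewhere.

Choose neighborhoods $\mathcal V_0\Subset\mathcal V_1\Subset\mathcal V_2\Subset\mathcal V$ of $\Lambda_*$ with $A(\mathcal V_0)\subset\mathcal V_1$, and put $R:=\mathcal V_2\setminus\bar{\mathcal V}_1$. We record a solution by its *data*

$$
D_t:=(C_t|_R,\ b_t,\ t)\in\mathcal E:=H^\infty(R)\times\mathcal H\times\mathbb R^M.
$$

Here $H^\infty(R)$ is the space of bounded holomorphic functions, and $\mathcal E$ is regarded as a real Banach space. We have $D_t\to D_*:=D_{t_*}$. For arbitrary $D=(C,b,t)$ near $D_*$, equation (11) defines a function $S_D\in H^\infty(R)$ that depends analytically on $D$.

Take $\chi\in C_c^\infty(\mathcal V_2)$ with $\chi=1$ near $\bar{\mathcal V}_1$. For $\phi$ holomorphic near the above segments, (12) gives

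$$
\partial_{\bar z}\int_{\bar z}^{S_t(z)}\phi(z,\zeta)\,d\zeta=(1_{\Lambda_t}-1)\,\phi(z,\bar z).
$$

Multiplying by $\chi$ and integrating by parts, we obtain

$$
\int_{\Lambda_t}\phi\,dx=\mathcal I_{D_t}(\phi),\qquad
\mathcal I_D(\phi):=\int\chi\phi\,dx-\int_R\chi_{\bar z}\int_{\bar z}^{S_D(z)}\phi(z,\zeta)\,d\zeta\,dx. \tag{13}
$$

The functional $\mathcal I_D$ is analytic in $D$. The next lemma recovers an equation for the free boundary from the data as well.

**Lemma 2.** *Let $z_1\in\mathcal V_0$.*

- (i) *If $z_1\in\Lambda_*$, there are a closed disc $E\subset\mathcal V_0$ centered at $z_1$ and an analytic function $\mathcal P(z;D)$ near $E\times\{D_*\}$ with the following properties. For each $D$, the zero set of $\mathcal P(\cdot;D)$ in $E$ has measure zero. For $D=D_t$, it contains $\partial\Lambda_t\cap E$.*
- (ii) *If $A(A(z_1))\ne z_1$, there is an analytic function $\hat C(z;D)$ near $(z_1,D_*)$ such that $\hat C(z;D_t)=C_t(z)$.*

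*Proof.* For an angle $\omega$ and $S=S_t$ or $S=S_D$, put

$$
X:=\frac{e^{-i\omega}z+e^{i\omega}S}{2},\qquad Y:=\frac{e^{-i\omega}z-e^{i\omega}S}{2i}.
$$

On $\Lambda_t$, these are the real and imaginary parts of $e^{-i\omega}z$. We write $X_*,Y_*$ when $S=S_*$, and we put $\tau_1:=X_*(z_1)$.

Take a polygonal open set $O$ with $\mathcal V_1\Subset O\Subset\mathcal V_2$. The value $X_*(z)$ equals $\tau_1$ or $\bar\tau_1$ exactly when one of the quotients

$$
\frac{S_*(z)-S_*(z_1)}{z-z_1},\qquad \frac{S_*(z)-\bar z_1}{z-A(z_1)}
$$

equals $-e^{-2i\omega}$. Both are holomorphic in $R$. On a component of $R$ where a quotient is nonconstant, it has modulus one only on a null set. Translate $O$ slightly so that its vertices avoid these null sets. By analyticity along the edges, the quotients then take only finitely many values of modulus one on $\partial O$.

For all but finitely many $\omega$ modulo $2\pi$, there is therefore a disc $B$ centered at $\tau_1$ such that $X(\partial O)$ avoids $B$ and its complex conjugate for every $D$ near $D_*$. For $\tau\in B$ and $l\ge0$, define

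$$
s_l(\tau;D):=\frac1{2\pi i}\oint_{\partial O}\left(\frac{Y^l\,dX}{X-\tau}-\frac{\bar Y^l\,d\bar X}{\bar X-\tau}\right).
$$

These functions are holomorphic in $\tau$ and jointly analytic in $(\tau,D)$.

Let $D=D_t$ and $\tau\in B\setminus\mathbb R$. Since $X$ is real on $\Lambda_t$, the solutions of $X=\tau$ and $X=\bar\tau$ form a compact subset of $O\setminus\Lambda_t$. There $X$ is holomorphic, so this set is finite. Away from it, the two forms in the integrand have weak differentials

$$
\frac{lY^{l-1}\,dY\wedge dX}{X-\tau},\qquad \frac{l\bar Y^{l-1}\,d\bar Y\wedge d\bar X}{\bar X-\tau}.
$$

Both vanish off $\Lambda_t$. They agree almost everywhere on $\Lambda_t$, because $X=\bar X$ and $Y=\bar Y$ there. Stokes' theorem for $W^{1,p}$ maps gives

$$
s_l(\tau;D_t)=\sum_{X(z)=\tau}Y(z)^l+\sum_{X(z)=\bar\tau}\overline{Y(z)}^{\,l}, \tag{14}
$$

where the points $z\in O$ are counted with multiplicity.

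The function $s_0$ is a sum of winding numbers, so it equals a fixed integer $m\ge0$. Let $\mathcal Q(\tau,y;D)$ be the monic polynomial of degree $m$ in $y$ whose roots have power sums $s_1,\dots,s_m$. By Newton's identities, it is holomorphic in $(\tau,y)$ and jointly analytic. For $D=D_t$ and nonreal $\tau$, its roots are the numbers appearing in (14). In particular,

$$
\mathcal Q(X(z),Y(z);D_t)=0\qquad\text{if }z\in O\text{ and }X(z)\in B\setminus\mathbb R. \tag{15}
$$

We prove (i). The function $v_t$ is positive and subharmonic in $O\setminus\Lambda_t$. By the maximum principle, the closure of every component of this set meets $\partial O$. Hence $X$ cannot be constant on a component with its value in $B$. By the open mapping theorem and continuity, the equation in (15) holds at all points of $O\setminus\Lambda_t$ near $z_1$, and then on $\partial\Lambda_t$ near $z_1$. We may therefore take

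$$
\mathcal P(z;D):=\mathcal Q(\operatorname{Re}e^{-i\omega}z,\ \operatorname{Im}e^{-i\omega}z;\ D).
$$

Its zero set is null because $\mathcal Q$ is monic in $y$.

We prove (ii). Here $A(z_1)\ne z_1$, so $z_1\notin\Lambda_*$. After excluding finitely many further angles, we have $\tau_1\notin\mathbb R$ and $X_*'(z_1)\neq0$. We claim that $y_1:=Y_*(z_1)$ is a simple root of $\mathcal Q(\tau_1,\cdot;D_*)$. The pair $(X,Y)$ determines $z$, so $y_1$ occurs once in the first sum of (14). An occurrence in the second sum at a point $z'$ would give $z'=A(z_1)$ and $A(z')=z_1$, which is excluded.

Express $\mathcal Q$ in the coordinates $(z,S)$, and call the result $\tilde{\mathcal Q}(z,S;D)$. Its differential at $(z_1,S_*(z_1);D_*)$ with respect to $(z,S)$ is nonzero. By (15), it vanishes on the holomorphic graph of $S_*$, so $\tilde{\mathcal Q}_S\ne0$ at this point. The implicit function theorem gives an analytic solution $\hat S(z;D)$ of $\tilde{\mathcal Q}=0$. By (15) and local uniqueness, $\hat S(z;D_t)=S_t(z)$. Now set $\hat C(z;D):=w_z(z,\hat S(z;D))$. □

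**Lemma 3.** *There is a polygonal open set $O'$ with $\Lambda_*\subset O'\Subset\mathcal V_0$ such that $A(A(z))\neq z$ on $\partial O'$.*

*Proof.* Let $\mathcal B:=\{z\in\mathcal V_0\setminus\Lambda_*;\ A(A(z))=z\}$. If $z\in\mathcal B$, then $A(z)\notin\Lambda_*$, so $A\circ A$ is holomorphic near $z$. Thus $\mathcal B$ consists of countably many isolated points and a union $\mathcal B^\circ$ of components of $\mathcal V_0\setminus\Lambda_*$. It suffices to prove that $\Lambda_*\cap\overline{\mathcal B^\circ}$ is empty. A slight translate of a small polygonal neighborhood of $\Lambda_*$ then has the required property.

Suppose that $z_0\in\Lambda_*\cap\overline{\mathcal B^\circ}$. By Lemma 2 (i), the set $\partial\Lambda_*$ lies near $z_0$ in the zero set of a nonzero analytic function. Such a set consists of $z_0$ and finitely many analytic arcs issuing from it. These divide a small punctured disc into sectors. Each sector lies in $\Lambda_*$ or in its complement, and at least one lies in $\mathcal B^\circ$.

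Let a sector $\Sigma\subset\mathcal B^\circ$ be adjacent to a sector $\Sigma'$ across an arc $\ell$. If $\Sigma'\subset\Lambda_*$, then $A$ is the identity on $\ell$. On the side of $\Sigma$, it therefore agrees with the Schwarz reflection in $\ell$. It maps points of $\mathcal B$ into $\Lambda_*$, which is impossible.

Hence $\Sigma'$ is disjoint from $\Lambda_*$. If some point of $\ell$ is outside $\Lambda_*$, the two sectors lie in the same component. Otherwise $A$ fixes $\ell$ and is antiholomorphic across it by (12), so the identity $A\circ A=\mathrm{id}$ continues across $\ell$. In both cases $\Sigma'\subset\mathcal B^\circ$.

Thus all sectors lie in $\mathcal B^\circ$, and $\Lambda_*$ has measure zero near $z_0$. By (12), $A$ is an antiholomorphic involution near its fixed point $z_0$. Its fixed points there form a regular analytic arc through $z_0$. On this arc $\nabla v_*=0$, and hence $v_*=0$. So $\Lambda_*$ coincides with the arc near $z_0$.

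It follows that $\Lambda_*\cap\overline{\mathcal B^\circ}$ is a compact one-dimensional manifold without boundary and is open in $\Lambda_*$. Some component of $\Lambda_*$ is then a simple closed curve, contrary to Definition 1. □

**Lemma 4.** *There are a closed ball $\mathcal A\subset\mathbb R^p$ and an analytic map $a\mapsto D(a)\in\mathcal E$, defined near $\mathcal A$, such that every $D_t$ with $t$ near $t_*$ equals $D(a)$ for some $a\in\mathcal A$. The image can be taken in any prescribed neighborhood of $D_*$.*

*Proof.* Apply Lemma 2 (ii) along $\partial O'$, and divide this curve into finitely many pieces. We obtain an analytic map $D\mapsto\hat C(\cdot;D)\in L^\infty(\partial O')$ with $\hat C(\cdot;D_t)=C_t$. Define $\Theta(D):=(\Theta_1(D),\Theta_2(D),t)$ by

$$
\begin{aligned}
\Theta_1(D)(z)&:=\frac1{2\pi i}\oint_{\partial O'}\frac{\hat C(\xi;D)}{z-\xi}\,d\xi+\mathcal I_D\big(g\,\partial_zh(z,\cdot)\big),\\
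\Theta_2(D)&:=\operatorname{Re}\mathcal I_D(g\kappa)-T\mathcal Gq .
\end{aligned}
$$

The map $\Theta$ is analytic. We check that $\Theta(D_t)=D_t$. The logarithmic part of the Green kernel contributes to $C_t$ a function that is holomorphic off $\Lambda_t$ and vanishes at infinity. The contour integral reproduces this function on $R$. The remaining part of $C_t$ is holomorphic in $\Omega$, so it contributes nothing to that integral. By (13), it equals the second term of $\Theta_1(D_t)$. Similarly, $\Theta_2(D_t)=T\mathcal G(\mu(t)-q)=b_t$.

For $D$ near $D_*$, the functions $\Theta_1(D)$ are holomorphic and uniformly bounded on a fixed neighborhood of $\bar R$. By Montel's theorem, they form a relatively compact subset of $H^\infty(R)$. The vectors $\Theta_2(D)$ are integrals of the continuous maps $\kappa$ and $k$ over fixed compact sets, against measures of bounded total variation. They also form a relatively compact set.

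Consequently, $\Theta'(D_*)$ is compact, and $I-\Theta'(D_*)$ is a Fredholm operator. Let $\pi$ be a bounded projection onto its range. By the implicit function theorem, the equation $\pi(D-\Theta(D))=0$ defines a finite dimensional analytic manifold near $D_*$. This manifold contains the points $D_t$, and a chart gives the required map. □

**Proposition 3.** *If $u_*$ is of type II, then $\varphi$ is definable near $t_*$.*

*Proof.* Cover $\Lambda_*$ by the interiors of finitely many discs $E_i$ from Lemma 2 (i), with functions $\mathcal P_i$, and put $E:=\bigcup_iE_i$. Take $D(a)$ from Lemma 4. The set

$$
\mathcal Z:=\bigcup_i\{(a,z)\in\mathcal A\times E_i;\ \mathcal P_i(z;D(a))=0\}
$$

is globally subanalytic and has null fibers $\mathcal Z_a$. Apply (D1) to $\mathcal Z\subset\mathcal A\times E$, and let $\mathcal M^1,\dots,\mathcal M^{l_0}$ be all unions of the resulting cells.

Suppose that $D_t=D(a)$. Then $\Lambda_t\subset E$ and $\partial\Lambda_t\subset\mathcal Z_a$. A connected fiber that avoids $\mathcal Z_a$ is contained in $\Lambda_t$ or disjoint from it. Hence $\Lambda_t$ agrees almost everywhere with $\mathcal M^l_a$ for some $l$.

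For an arbitrary pair $(a,l)$, let $b,t,q,g$ be determined by $D(a)$. Put

$$
\mu:=g\,1_{\mathcal M^l_a}\ge0,\qquad u:=\mathcal G(\mu-q).
$$

Call $(a,l)$ admissible if $Tu=b$, that is, if

$$
\Big\|\int\kappa\mu\,dx-T\mathcal Gq-b\Big\|_{\mathcal H}^2=0.
$$

After expanding the square, (D2) shows that admissibility is a definable condition. It also shows that

$$
\delta(a,l):=\Psi(b,t)+\tfrac12(q,\mathcal Gq)+(\mu,\psi)-\tfrac12(\mu,\mathcal G\mu)
$$

is definable, since the Green kernel is constructible on $E\times E$.

If $(a,l)$ is admissible, then $J_t'(u)=\mu$ and $\delta(a,l)=J_t(u)-(\mu,u-\psi)$. For every $u'\in K$, convexity gives

$$
J_t(u')\ge J_t(u)+(\mu,u'-u)\ge\delta(a,l).
$$

Thus $\delta(a,l)\le\varphi(t)$. The pair that represents $\Lambda_t$ is admissible and gives equality. Therefore $\varphi(t)$ is the maximum of $\delta(a,l)$ over the admissible pairs with parameter $t$, and it is definable. □

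### 4.3. The inequalities

**Theorem 1.** *Suppose that Assumption 1 holds and that $u_*$ is a KKT point of type I. Then there are $C>0$ and $\vartheta\in(0,\frac12]$ such that*

$$
|f(u)-f(u_*)|^{1-\vartheta}\le C\,r(u)
$$

*for all $u\in K$ near $u_*$ in $W$.*

**Theorem 2.** *Suppose that Assumption 1 holds and that $u_*$ is a KKT point of type II. Then there is a desingularizing function $\tilde\theta$ such that*

$$
\tilde\theta'(|f(u)-f(u_*)|)\,r(u)\ge1
$$

*for all $u\in K$ near $u_*$ in $W$ with $f(u)\ne f(u_*)$.*

*Proof of Theorems 1 and 2.* Let $t:=\Pi u$. Then $J_t(u)=f(u)$ and $J_t'(u)=f'(u)$. Strong convexity gives

$$
\|u-U(t)\|\le2r(u),\qquad 0\le f(u)-\varphi(t)\le r(u)^2.
$$

By (4), $|\nabla\varphi(t)|\lesssim r(u)$. Propositions 2 and 3 and (D3) give (3). Apply Lemma 1 with $V=f(u)$ and $d=r(u)$. In the analytic case, $\tilde\theta'(s)\lesssim s^{\vartheta-1}$ for small $s$. □

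## 5. Global convergence of Algorithm 1

Put $t_k:=\Pi\hat u_k$ and $d_k:=\|p_k\|+\sqrt{\sigma_k}$. Fix $\bar u\in K$, and note that $P_k\lesssim\sigma_k$ on $K$. Comparing $p_k$ with $\bar u-u_k$ in (5) shows that $p_k$ and $P_k(\hat u_k)$ are bounded whenever $u_k$ is bounded.

**Lemma 5.** *If $\sup_u\|G'(u)\|_2<\infty$, then $\{u_k\}$ is bounded in $W$.*

*Proof.* Suppose that $\|p_k\|^2\le\sigma_k$. By (6), $\|F_k'(\hat u_k)\|_{W^*}\lesssim\sqrt{\sigma_0}$. Pair this derivative with $\hat u_k-\bar u$, and use $\langle P_k'(\hat u_k),\hat u_k-\bar u\rangle\ge-P_k(\bar u)$. We obtain $\|\hat u_k\|^2\lesssim1+\|\hat u_k\|$. Thus $u_{k+1}$ is bounded uniformly over these indices. By (7), $F_{k+1}(u_{k+2})$ is uniformly bounded above. At all other indices, the merit functional is kept and its value does not increase. Since $F_k\ge f$ and $f$ is coercive, the assertion follows. □

**Lemma 6.** *Suppose that $\{u_k\}$ is bounded. Then the following statements hold:*

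- (i) *$\|\hat u_k-U(t_k)\|+|\nabla\varphi(t_k)|\lesssim d_k$ and $|F_k(u_{k+1})-\varphi(t_k)|\lesssim d_k^2$;*
- (ii) *if $\|p_k\|^2\le\sigma_k$, then $d_{k+1}^2\lesssim\sigma_k$ and $F_{k+1}(u_{k+2})-F_k(u_{k+1})\lesssim\sigma_k$.*

*Proof.* The sequence $\{t_k\}$ is bounded, so $\{\mu(t_k)\}$ is bounded in $L^2(\Omega)$. By (6),

$$
(\hat\lambda_k,\hat u_k-\psi)=\sigma_k(\hat\lambda_k,\lambda_k-\hat\lambda_k),\qquad \psi-\hat u_k\le\sigma_k\hat\lambda_k.
$$

Together with $U(t)\ge\psi$ and $(\mu(t),U(t)-\psi)=0$, this gives, for every $t$,

$$
(\hat\lambda_k-\mu(t),\hat u_k-U(t))\le\sigma_k(\hat\lambda_k,\lambda_k+\mu(t)-\hat\lambda_k)\le\frac{\sigma_k}4\|\lambda_k+\mu(t)\|_2^2. \tag{16}
$$

We prove (i). We have $J_{t_k}'(\hat u_k)=f'(\hat u_k)=\hat\lambda_k+O(\|p_k\|)$. Strong convexity and (16) give $\|\hat u_k-U(t_k)\|\lesssim d_k$, and (4) gives the bound on $\nabla\varphi(t_k)$.

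The convex functional $J_{t_k}+P_k$ has derivative $O(\|p_k\|)$ at $\hat u_k$. Comparison with $U(t_k)$ yields $F_k(\hat u_k)\le\varphi(t_k)+Cd_k^2$. By (7), a bound of the same form holds for $F_k(u_{k+1})$. Conversely, every $u\in W$ satisfies

$$
J_{t_k}(u)\ge\varphi(t_k)-(\mu(t_k),\psi-u)\ge\varphi(t_k)-P_k(u)-\frac{\sigma_k}2\|\mu(t_k)\|_2^2.
$$

Take $u=u_{k+1}$, and use $|\Pi u_{k+1}-t_k|\lesssim\|p_k\|$.

We prove (ii). Now $d_k\le2\sqrt{\sigma_k}$. By (i) and (6),

$$
\hat u_{k+1}-U(t_k)=p_{k+1}+O(\sqrt{\sigma_k}),\qquad \hat\lambda_{k+1}-\mu(t_k)=H_{k+1}p_{k+1}+O(\sqrt{\sigma_k}).
$$

Inequality (16) at index $k+1$ with $t=t_k$ gives $\|p_{k+1}\|\lesssim\sqrt{\sigma_k}$. Hence $d_{k+1}$ and $|t_{k+1}-t_k|$ are $O(\sqrt{\sigma_k})$. Since $\nabla\varphi$ is Lipschitz continuous and $|\nabla\varphi(t_k)|\lesssim\sqrt{\sigma_k}$, we get $\varphi(t_{k+1})-\varphi(t_k)\lesssim\sigma_k$. The last assertion follows from (i). □

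**Theorem 3.** *Suppose that Assumption 1 holds and that Algorithm 1 generates a bounded sequence $\{u_k\}$. Then this sequence is relatively compact in $W$, and its accumulation points are KKT points. If one accumulation point $u_*$ is of type I or II, then*

$$
\sum_k\|u_{k+1}-u_k\|<\infty,\qquad u_k\to u_*\ \text{in }W,\qquad \hat\lambda_k\to f'(u_*)\ \text{in }W^*.
$$

*Proof.* Let $V_k:=F_k(u_{k+1})+C_1\sigma_k+\sigma_{k+1}$, where $C_1$ is large. We claim that, for some $c_1>0$,

$$
V_k-V_{k+1}\ge c_1d_{k+1}^2. \tag{17}
$$

If $\|p_k\|^2\le\sigma_k$, this follows from Lemma 6 (ii) and $\sigma_{k+1}\le\sigma_k/2$. Otherwise $F_{k+1}=F_k$, and (7) gives

$$
V_k-V_{k+1}\ge c\|p_{k+1}\|^2+\sigma_{k+1}-\sigma_{k+2}.
$$

Either $\|p_{k+1}\|^2>\sigma_{k+1}$ or $\sigma_{k+2}\le\sigma_{k+1}/2$, so (17) holds again.

Since $V_k\ge f(u_{k+1})$, the sequence $\{V_k\}$ decreases strictly to a finite limit $V_\infty$, and $d_k\to0$. By Lemma 6 (i), we have $u_k-U(t_k)\to0$, $\nabla\varphi(t_k)\to0$, and $V_k=\varphi(t_k)+O(d_k^2)$. As $\{t_k\}$ is bounded in $\mathbb R^M$, the first assertion follows.

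Let $u_*$ be an accumulation point of type I or II, and let $t_*=\Pi u_*$. Then $V_\infty=\varphi(t_*)$, and (3) holds. We finish with the finite length argument of [2]. Take $\tilde\theta$ from Lemma 1, and put $\theta_k:=\tilde\theta(V_k-V_\infty)$. Whenever $t_k$ is near $t_*$, concavity, (17), and Lemma 1 give $\theta_k-\theta_{k+1}\ge c_1d_{k+1}^2/d_k$. Hence

$$
2d_{k+1}\le d_k+c_1^{-1}(\theta_k-\theta_{k+1}).
$$

Choose $k_0$ such that $|t_{k_0}-t_*|$, $d_{k_0}$, and $\theta_{k_0}$ are small. As long as $t_{k_0},\dots,t_l$ stay near $t_*$, summation gives

$$
\sum_{k=k_0+1}^{l+1}d_k\le d_{k_0}+c_1^{-1}\theta_{k_0}.
$$

Since $|t_{k+1}-t_k|\lesssim d_k+d_{k+1}$, the point $t_{l+1}$ is also near $t_*$. By induction, $\sum_kd_k<\infty$. This proves the convergence of $u_k$, and (6) gives that of $\hat\lambda_k$. □

**Corollary 1.** *Suppose that Assumption 1 holds and that $\Omega\subset\mathbb R^2$ is simply connected. Let $G=\Psi\circ T$, with $T$ as in Definition 1 and $\Psi$ analytic near $T(K)$. Assume that $\sup_u\|G'(u)\|_2<\infty$ and that $G'(u)-\Delta\psi>0$ in $\Omega$ for all $u\in K$. Then Algorithm 1 converges strongly to a KKT point from every starting point.*

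*Proof.* By Lemma 5 and Theorem 3, it suffices to show that every KKT point is of type II. By (2), $\Delta v_*=g_*1_{\{v_*>0\}}\ge0$. If a component of $\Lambda_*$ were a simple closed curve, the region enclosed by it would lie in $\Omega$. The maximum principle would give $v_*=0$ in that region, which is a contradiction. □

## 6. Applications

Let $\mathrm e$ be a $C^2$ function with bounded first and second derivatives such that $\mathrm e(s)=e^{-s}$ for $s\ge-\|\psi\|_\infty-1$. Using $\mathrm e$ in place of the exponential leaves the first two objectives below unchanged on $K$.

**Example 1.** Consider the obstacle Bratu problem, with $G(u)=-\alpha\int_\Omega\mathrm e(u)\,dx$, $\alpha>0$, and an obstacle satisfying (A1) and $\Delta\psi\le0$. The iterates are bounded by Lemma 5, and $g_*=\alpha e^{-u_*}-\Delta\psi>0$. By [3, 10], the free boundary is smooth if the contact set has positive upper density at each of its boundary points. In every dimension and for every $\alpha>0$, Algorithm 1 therefore converges as soon as one accumulation point has this density property.

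**Example 2.** Let $\Omega\subset\mathbb R^2$ be simply connected, with $\psi$ as in Example 1. Consider the filtered problem

$$
G(u)=-\alpha\int_\Omega\mathrm e(\Gamma*u)\,dx,
$$

where $\Gamma$ is a Gaussian density of any positive width and $u$ is extended by zero. Take $\mathcal H=H^2(\Omega)$, $k(x)=\Gamma(\cdot-x)$, and $\Psi(b)=-\alpha\int_\Omega\mathrm e(b)\,dx$. Since $H^2(\Omega)\hookrightarrow C(\bar\Omega)$, the functional $\Psi$ is analytic near $T(K)$. Moreover, $G'$ is bounded, and $G'(u)>0$ for $u\in K$. Corollary 1 gives convergence from every starting point and for every $\alpha>0$, with no assumption on the limit.

**Example 3.** We show that the inequality of Theorem 1 can fail at a point of type II. Let $\Omega$ be the unit disc, and let $\psi=-|x|^2/4$. Choose a $W$-orthonormal basis $y_1,y_2$ of the span of $1-|x|^2$ and $|x|^2(1-|x|^2)$, with $y_1(0)>0$ and $y_2(0)=0$. Put $b_i:=(u,-\Delta y_i)$ and

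$$
G(u):=-\tfrac12(b_1^2+b_2^2)-b_1^2b_2
$$

for $b$ near zero, with a smooth compactly supported extension in $b$. Then $u_*=0$ is of type II, with $\Lambda_*=\{0\}$ and $g_*=1$.

For small $\epsilon>0$ and small $s\in\mathbb R^2$, let

$$
y:=s_1y_1+s_2y_2,\qquad \mu:=(1+\Delta y)1_{\{|x|<\epsilon\}},\qquad u:=y+\mathcal G\mu.
$$

Determine $s_1$ by the linear equation $u(0)=0$. The radial function $u-\psi$ is subharmonic, and it is harmonic for $|x|<\epsilon$. It therefore vanishes there and is nonnegative elsewhere. Thus $u\in K$ and $-\mu\in\mathcal N_K(u)$.

Put $\ell:=\log(1/\epsilon)$ and $m_i:=(\mu,y_i)$, so that $b_i=s_i+m_i$. For $0\le s_2\le C/\ell$, we have

$$
s_1\sim-\frac{\epsilon^2\ell}{2y_1(0)},\qquad m_1\sim\pi\epsilon^2y_1(0),\qquad m_2=O(\epsilon^4)
$$

as $\epsilon\to0$. If $C$ is large, $m_1+2b_1b_2$ changes sign on this interval. Choose $s_2$ so that it vanishes. Then

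$$
\mathcal G(f'(u)-\mu)=-(m_2+b_1^2)\,y_2,
$$

and hence $r(u)=O(\epsilon^4\ell^2)$. Using $(\mu,u-\psi)=0$, we also obtain

$$
f(u)=\tfrac12\big((\mu,\mathcal G\mu)-m_1^2-m_2^2+b_1m_1\big)=\tfrac12\big((\mu,\psi)-b_2m_2\big)\sim-\frac{\pi\epsilon^4}{16}.
$$

Since $u\to0$ in $W$, the bound $|f(u)-f(0)|^{1-\vartheta}\lesssim r(u)$ fails for every $\vartheta>0$.

## 7. Concluding remarks

For analytic obstacles and under the positivity condition $g_*>0$ on the contact set, we have established Łojasiewicz-type inequalities at KKT points of types I and II. They give sufficient conditions for the convergence assumed in [21], for a variant of that method applied to problem (1). In the setting of Corollary 1, these conditions involve only the data.

The general analytic obstacle problem is not settled. Local nonlinearities at singular free boundary points, including the unfiltered Bratu term, remain open here. So do singular points for $n\ge3$ and contact components that are closed curves. The argument of Section 4.2 does not extend directly to the first case, because a local reaction term is generally not analytic across the free boundary.
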